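# PATIENCE NEED NOT STABILIZE STOCHASTIC GROWTH

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study strictly convex multisector programs with constant returns, additive expected utility with constant relative risk aversion, and iid multiplicative shocks bounded away from zero and infinity. Fix risk aversion and the law of the shocks, and let the discount factor approach the critical value beyond which utility is not finite. All such programs then have a time average turnpike property if and only if utility is logarithmic or shocks are purely aggregate. With non logarithmic utility, one risky good already allows arbitrary dynamics. Given enough goods, every Lipschitz map on a compact Euclidean set is the exact optimal law of motion, sampled at a fixed interval, of certain ratios of stocks in a single economy at all admissible discount factors. We find the sharp bound on the Lipschitz constant for this to hold without sampling. With four goods, long run growth can take a continuum of values depending on the initial stock.

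Keywords: Dynamic programming, Endogenous growth, Turnpike theorem, Indeterminacy, Weighted norms.

JEL classification numbers: C61, O41.

## 1 INTRODUCTION

This paper determines when patience makes a stochastic growing economy forget its initial conditions. Technologies are strictly convex cones with free disposal in which every input can produce all goods. Productivity shocks are iid and bounded away from zero and infinity. The planner maximizes discounted expected utility with constant relative risk aversion $1-\theta>0$.

Growth puts a ceiling on patience. Durán (2002) showed with weighted norms that a stochastic program is well defined when long run *expected* growth of returns is discounted. See Álvarez and Stokey (1998) for deterministic homogeneous programs, and Rincón-Zapatero (2019) and Toda (2023) for later existence results. In our setting there is a critical discount factor $\delta^*$, and the most patient planners we can consider are those with $\delta$ just below it.

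Classical theory suggests that such planners follow a turnpike. For stationary economies this was shown by Scheinkman (1976) and McKenzie (1982), and under uncertainty by Brock and Majumdar (1978) and Marimon (1989). Radner (1961), Kaganovich (1998) and Jensen (2012) deal with deterministic growth. Under both growth and uncertainty, Anoulova, Evstigneev and Gundlach (2000) prove turnpike theorems for rapid paths, which are tied to logarithmic objectives (Babaei, Evstigneev and Schenk-Hoppé (2018)). On the other side, Boldrin and Montrucchio (1986) show that any smooth map can be an optimal policy, but their planner is impatient. Chaos is possible with discount factors near one (Nishimura, Sorger and Yano (1994)), but there the economy changes with the discount factor.

We show that this picture does not survive the combination of growth and risk.

- Given $\theta$ and the law of the shocks, every economy has the turnpike property if and only if $\theta=0$ or all goods suffer the same proportional shock (theorem 1).
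- If $\theta\neq0$ and one good is risky, an indeterminacy theorem holds without impatience. With enough goods, any Lipschitz dynamics can be made optimal in one economy at *every* $\delta<\delta^*$, after slowing it down if necessary. We identify the exact bound on its speed (theorem 2 and corollary 2).
- In such economies even the long run growth rate can depend on the initial stock, by amounts that do not shrink as $\delta$ approaches $\delta^*$ (theorem 3).

The key observation is that existence and stability involve different averages. Existence requires discounting expected growth. Stability is governed by the discount rate net of *realized* growth (proposition 1). Jensen's inequality separates the two, so that a planner on the verge of infinite utility may still be impatient along almost every history. A related change of probability appears in Hansen and Scheinkman (2009). It also appears in Guasoni, Kardaras, Robertson and Xing (2014), whose abstract portfolio turnpike holds under probabilities that differ from the true one unless utility is logarithmic. To our knowledge theorems 1 to 3 are new.

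Section 2 describes the program and proves the positive results. Section 3 constructs economies with prescribed policies and characterizes the turnpike property. Section 4 deals with arbitrary dynamics and growth rates, and section 5 discusses scope and limitations. Technical proofs are collected in two appendixes.

## 2 DISCOUNTING REALIZED GROWTH

There are $d=n+1\geq2$ goods, indexed by $0,\dots,n$. For a vector of goods, $|x|$ is the sum of the absolute values of its coordinates and $[x]=x/|x|$ is its *composition*. The Euclidean norm is $\|\cdot\|$, a vector of ones is $\mathbf 1$, and $zy$ is the coordinatewise product.

Shocks $z_1,z_2,\dots$ are independent with common law $\mu$, whose support is a compact subset of $\mathbb R^d_{++}$. They are *aggregate* when $z=\zeta\bar z$ for a scalar random variable $\zeta$ and a fixed vector $\bar z$. The stock $x_t$ is split into consumption and capital, and capital produces next period's stock:
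$$c_t+k_t=x_t,\qquad c_t\ge0,\qquad (k_t,y_t)\in T,\qquad x_{t+1}=z_{t+1}y_t .$$
Choices at date $t$ are measurable functions of $z_1,\dots,z_t$.

**Assumption 1** $T\subset\mathbb R^d_+\times\mathbb R^d_+$ is a closed convex cone, and:

(a) $(0,y)\in T$ implies $y=0$;

(b) $(k,y)\in T$, $k'\geq k$ and $0\leq y'\leq y$ imply $(k',y')\in T$;

(c) for each $k\neq0$ in $\mathbb R^d_+$ there is $y\gg0$ with $(k,y)\in T$;

(d) if $(k,y),(k',y')\in T$ and $k,k'$ are linearly independent, then $(k+k',y'')\in T$ for some $y''\gg y+y'$.

Part (d) is strict convexity in a form compatible with constant returns. By (a), $|x_{t+1}|/|x_t|$ is bounded above. Applying (c) to the unit vectors gives $b_0>0$ such that any capital $k$ can guarantee a next stock of at least $b_0|k|\mathbf 1$.

**Assumption 2** One period utility is $u=N^\theta/\theta$ with $\theta<1$, $\theta\ne0$, or $u=\log N$ (the case $\theta=0$). The index $N:\mathbb R^d_+\to\mathbb R_+$ is continuous, homogeneous of degree one and positive off the origin. Further, $N(c+c')>N(c)+N(c')$ for linearly independent $c,c'$.

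Hence $u$ is strictly increasing and strictly concave, and $N(x)/|x|$ lies between positive constants. An *economy* is a list $(T,N,\theta,\mu)$ satisfying these assumptions. Its value function is
$$v(x)=\sup E\sum_{t\geq0}\delta^tu(c_t),\qquad x_0=x.$$
If $\theta=0$ put $\delta^*=1$. Otherwise let $\delta^*$ be the supremum of the $\delta>0$ for which $v$ is finite off the origin. The bounds on growth give $0<\delta^*<\infty$. We call $\delta\in(0,\delta^*)$ *admissible*, and we do not insist on $\delta<1$. The next two lemmas are proved in appendix A.

**Lemma 1** *Let $\delta$ be admissible. Off the origin $v$ is continuous, strictly increasing and strictly concave, and*
$$v(x)=\max\{u(c)+\delta Ev(zy):\ c\ge0,\ c+k=x,\ (k,y)\in T\}.\tag{1}$$
*The maximizer $(c(x),k(x),y(x))$ is unique, continuous and homogeneous of degree one, with $k(x),y(x)\neq0$. Up to null sets it generates the only optimal plan.*

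**Lemma 2** *If $\theta\neq0$, then $\pi(\delta)=\sup_{x\neq0}u(c(x))/v(x)$ tends to zero as $\delta\uparrow\delta^*$.*

For $\theta\ne0$ the functions $u$ and $v$ have the same sign, so (1) gives
$$\delta E|v(zy(x))|\geq(1-\pi(\delta))\,|v(x)|.\tag{2}$$
In expectation, then, discounting vanishes at $\delta^*$. Along a realized optimal path the relevant quantity is the *effective discount rate*
$$r=\limsup_{t\to\infty}-\frac1t\log(\delta^t|x_t|^\theta).$$
It equals $-\log\delta-\theta g$ when the growth rate $g=\lim t^{-1}\log|x_t|$ exists.

**Example 1** In the one good AK model (Durán (2002, example 2)) with shock $\zeta$, we have $\delta^*=1/E\zeta^\theta$ and the saving rate is $s=(\delta/\delta^*)^{1/(1-\theta)}$. Since $g=\log s+E\log\zeta$, we obtain $r=-\log s+J$, where
$$J=\log E\zeta^\theta-\theta E\log\zeta.\tag{3}$$
If $\theta\neq0$ and $\zeta$ is not constant, then $J>0$ and no admissible planner has $r$ below $J$.

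Consider optimal plans from $x,x'\gg0$ driven by the same shocks. Let $\nu_t$ count the dates $i<t$ at which $|[k_i]-[k_i']|>\varepsilon$, and put $F_\varepsilon=\limsup\nu_t/t$. An economy has the **turnpike property** if for each $\varepsilon>0$ there is $\delta_0<\delta^*$ such that $F_\varepsilon\leq\varepsilon$ almost surely for all $\delta\in(\delta_0,\delta^*)$ and all $x,x'\gg0$. This is a weak requirement: paths need only be close, and only most of the time.

The following proposition is a multiplicative version of the value loss arguments of Radner (1961) and Brock and Majumdar (1978).

**Proposition 1** *For each $\varepsilon>0$ there is $\kappa>0$, depending only on $T$ and $\varepsilon$, such that for every admissible $\delta$ and all $x,x'\gg0$,*
$$F_\varepsilon\leq\frac{r+r'}{2\log(1+\kappa)}\quad\text{almost surely},$$
*where $r,r'$ are the effective discount rates of the two plans.*

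**Proof:** The pairs $(k,y),(k',y')\in T$ with $|k|=|k'|=1$ and $|k-k'|\geq\varepsilon$ form a compact set. The surplus in assumption 1(d) is locally uniform, because $k_j\to k$ implies $k_j\geq\lambda_jk$ for some $\lambda_j\to1$. Hence there is $\kappa>0$ with $(k+k',y+(1+\kappa)y')\in T$ on this set.

Now let $k,k'$ have any size and compositions more than $\varepsilon$ apart. Apply the above, rescaled, to $\lambda k'$ and a portion of $k$ of the same size. For small $\lambda>0$ this gives
$$(k+\lambda k',\,y+\lambda(1+\kappa)y')\in T.\tag{4}$$
Without the restriction on compositions, (4) holds with $\kappa=0$.

Let $D(x;x')=\lim_{\lambda\downarrow0}(v(x+\lambda x')-v(x))/\lambda$, which is finite when $x\gg0$. Consuming the increment $\lambda x'$ and using superadditivity of $N$ gives
$$D(x;x')\geq N(x)^{\theta-1}N(x').\tag{5}$$
Alternatively, at $x+\lambda x'$ consume $c(x)+\lambda c(x')$ and produce as in (4). By (1) and Fatou's lemma,
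$$D(x;x')\geq(1+\kappa)\,\delta E\,D(zy(x);zy(x'))$$
when the capital compositions are more than $\varepsilon$ apart. The same inequality holds without the factor $1+\kappa$ otherwise. Thus
$$M_t=\delta^t(1+\kappa)^{\nu_t}D(x_t;x_t')$$
is a nonnegative supermartingale, and so is the process $M_t'$ obtained by exchanging the plans. Both are almost surely bounded. By (5),
$$M_tM_t'\geq(1+\kappa)^{2\nu_t}\,\delta^tN(x_t)^\theta\,\delta^tN(x_t')^\theta .$$
Take logarithms and divide by $t$. ■

**Corollary 1** *If $\theta=0$ or shocks are aggregate, the economy has the turnpike property.*

**Proof:** If $\theta=0$ then $r=r'=-\log\delta$, which tends to zero.

Let $\theta\neq0$, $z=\zeta\bar z$ and $m=E\zeta^\theta$. By homogeneity $x_t=\zeta_1\cdots\zeta_t\tilde x_t$ with $\tilde x_t$ deterministic, and $\nu_t$ is deterministic too. From (5), $EM_t\leq M_0$ and $EM_t'\le M_0'$, the sequence
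$$(1+\kappa)^{2\nu_t}\,(\delta m)^tN(\tilde x_t)^\theta\,(\delta m)^tN(\tilde x_t')^\theta$$
is bounded. By (2), $(\delta m)^t|v(\tilde x_t)|\geq(1-\pi(\delta))^t|v(x_0)|$, and likewise for the other plan. For fixed $\delta$ the ratio $|v|/N^\theta$ lies between positive constants. Hence $F_\varepsilon\leq-\log(1-\pi(\delta))/\log(1+\kappa)$, and lemma 2 applies. ■

## 3 THE TURNPIKE PROPERTY

To prove the converse we need one economy that misbehaves at all discount factors. We shall arrange for the value function to be a multiple of $u$. The discount factor will then affect how much is saved, but not the composition of output. From now on $\theta\neq0$.

For $x\gg0$ let $p(x)=(x_1/x_0,\dots,x_n/x_0)$, where subscripts denote goods. Fix a parameter $\sigma\neq0$ and put
$$\omega=p(z),\qquad m=Ez_0^\theta,\qquad \ell=z_0^\theta/m,\qquad\beta_i=E[\ell\omega_i^\sigma],\qquad w(p)=\tfrac2\sigma p^{\sigma/2},$$
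with $w$ applied coordinatewise. Choose a box $Q=[1/R,R]^n$ that contains $[1/2,2]^n$ and its product with every possible $\omega$.

Let $\varrho\geq0$ be continuous, with compact support in $(0,\infty)$, and equal to $t^{\sigma-2}$ on $[1/(4R),4R]$. For $\tau>0$ define
$$N(c)=c_0+\tau\sum_{i=1}^n\int\min(c_i,tc_0)\varrho(t)\,dt+\tau^2\Big(\sum_{i=0}^n\sqrt{c_i}\Big)^2,\qquad G(y)=\big(EN(zy)^\theta\big)^{1/\theta}.\tag{6}$$
All terms of $N$ are superadditive, and the last is strictly so for linearly independent vectors. Thus $N$ satisfies assumption 2. Its certainty equivalent $G$ is concave, increasing and homogeneous of degree one. Both functions are $C^2$ on $\mathbb R^d_{++}$. For $x\neq0$ and $x'\gg0$ write
$$B_N(x|x')=\frac{\nabla N(x')\cdot x}{N(x)}-1\geq0,$$
and define $B_G$ in the same way. The next lemma is proved in appendix B.

**Lemma 3** *Fix $L\in(0,1)$. There is $\eta\in(0,1)$ such that, for each small enough $\tau$, some $a_0\in(0,1/2)$ has the following property. Suppose $h:Q\to\mathbb R^n$ satisfies*
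$$\|h(p)-\mathbf 1\|\leq a_0,\qquad\sum_i\beta_i\big(h_i(p)-h_i(p')\big)^2\leq L^2\|w(p)-w(p')\|^2\tag{7}$$
*for all $p,p'\in Q$. Then there is a map $H$ on $\mathbb R^d_+\setminus\{0\}$, homogeneous of degree zero and with values within $a_0$ of $\mathbf 1$, such that $H(x)=(1,h(p(x)))$ when $p(x)\in Q$ and*
$$B_G(H(x)|H(x'))\leq(1-\eta)B_N(x|x')\qquad(x\ne0,\ x'\gg0).\tag{8}$$

An inequality of this type between gaps from tangent planes is the criterion used by Mitra and Sorger (1999) to rationalize deterministic policies. We adapt their idea to cones.

**Proposition 2** *Let $N$ and $H$ be as in lemma 3 and let $\gamma>0$. There is a technology $T$ satisfying assumption 1 for which $\delta^*=\gamma^{-\theta}$. For every admissible $\delta$ its optimal policy is*
$$k(x)=sx,\qquad y(x)=\gamma sN(x)\frac{H(x)}{G(H(x))},\qquad s=(\delta/\delta^*)^{1/(1-\theta)}.\tag{9}$$

**Proof:** Let $T$ consist of the nonnegative pairs $(k,y)$ such that
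$$\nabla G(H(x'))\cdot y\leq\gamma\big[(1-\eta)\nabla N(x')\cdot k+\eta N(k)\big]\quad\text{for all }x'\gg0.\tag{10}$$
This is a closed convex cone with free disposal.

Take $x'=k+\lambda\mathbf 1$ in (10). The left side is at least $G(y)$, and $\nabla N(x')\cdot k\leq N(x')$. Letting $\lambda\downarrow0$ gives
$$G(y)\leq\gamma N(k)\quad\text{on }T,\tag{11}$$
and hence assumption 1(a). For $k\neq0$ and $y=\gamma N(k)H(k)/G(H(k))$, inequality (10) is exactly (8). This output is therefore feasible. It is strictly positive, which gives 1(c), and it attains equality in (11). If $k,k'$ are linearly independent, the sum of two feasible pairs satisfies all of (10) with slack at least $\gamma\eta(N(k+k')-N(k)-N(k'))>0$. The gradients $\nabla G(H(x'))$ are bounded, so 1(d) follows.

By (11), $Eu(zy)\leq\gamma^\theta u(k)$, and equality is attainable. Also $N(c)+N(k)\leq N(x)$, with equality for proportional splits. Put $s=(\delta\gamma^\theta)^{1/(1-\theta)}$. By induction, the value with horizon $j$ is
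$$(1+s+\dots+s^j)^{1-\theta}u(x).$$
Thus $v$ is infinite in absolute value if $s\geq1$, and $v\leq(1-s)^{\theta-1}u$ if $s<1$. Policy (9) yields
$$(1-s)^\theta u(x)\sum_t(\delta\gamma^\theta s^\theta)^t=(1-s)^{\theta-1}u(x).$$
It is therefore optimal, and it is unique by lemma 1. ■

Under (9), if $p(x_0)\in Q$ then $p(x_{t+1})=\omega_{t+1}h(p(x_t))\in Q$ for all $t$, whatever $\delta$ is. Condition (7) makes these dynamics contract in mean square under the probability $\ell\,d\mu$. They may nevertheless expand under $\mu$. The following lemma, proved in appendix B, shows that folding does not undo such expansion. Its counting argument is familiar from the theory of random piecewise expanding maps (Buzzi (2000)).

**Lemma 4** *Let $(g_t,\lambda_t)$ be iid, where $g_t$ is a continuous map of a compact interval $I$ into itself, $\log\lambda_t$ is bounded, and $E\log\lambda_t>0$. Suppose $I$ splits into at most $M$ intervals on each of which $g_t$ is monotone and multiplies distances by at least $\lambda_t$. Then there is $\varepsilon>0$ such that, for Lebesgue almost every pair of starting points, the orbits $y_t=g_t(y_{t-1})$ and $y_t'=g_t(y'_{t-1})$ almost surely satisfy*
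$$\liminf_{t\to\infty}\frac1t\#\{i<t:|y_i-y_i'|>\varepsilon\}\geq\varepsilon .$$

**Theorem 1** *Fix $d\geq2$, $\theta<1$ and $\mu$. Every economy with these data has the turnpike property if and only if $\theta=0$ or shocks are aggregate.*

*In every other case there are an economy with these data and any prescribed $\delta^*$, two stocks $x,x'\gg0$, and $\varepsilon>0$, such that $F_\varepsilon>\varepsilon$ almost surely at every admissible $\delta$.*

**Proof:** Sufficiency is corollary 1. Suppose $\theta\neq0$ and shocks are not aggregate. Label the goods so that $\omega_1=z_1/z_0$ is not constant. Put $\ell'=z_1^\theta/Ez_1^\theta$. Then
$$\theta E[(\ell'-\ell)\log\omega_1]=E[(\ell'-\ell)(\log\ell'-\log\ell)]>0 .$$
So $E[\ell\log\omega_1]$ and $E[\ell'\log\omega_1]$ cannot both equal $E\log\omega_1$. Exchanging goods 0 and 1 if necessary, we may assume that the first does not. The function
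$$S(\sigma)=\sigma E\log\omega_1-\log E[\ell\omega_1^\sigma]$$
vanishes at zero and has nonzero derivative there. Choose $\sigma$ with $S(\sigma)>0$, and then $L<1$ with $2\log L+S(\sigma)/2>0$.

Take $\tau$ and $a_0$ from lemma 3. Choose $a\leq a_0$ so small that $y^{\sigma/2-1}\geq L$ on $I=[1,1+a]$. Define
$$h_1(p)=1+\operatorname{dist}\big(L\beta_1^{-1/2}w(p_1),\,2a\mathbb Z\big),\qquad h_i=1\quad(i\geq2).$$
This satisfies (7), so proposition 2 applies.

The ratio of outputs of goods 1 and 0 then evolves in $I$ by the iid maps $y\mapsto h_1(\omega_1y)$. These have a bounded number of monotone pieces, on which the absolute slope is at least
$$\lambda=L^2\beta_1^{-1/2}\omega_1^{\sigma/2},\qquad E\log\lambda=2\log L+S(\sigma)/2>0.$$
The range of $h_1$ contains an interval. Lemma 4 therefore supplies two initial stocks whose output ratios stay apart a positive fraction of the time.

Shocks lie in a compact subset of $\mathbb R^d_{++}$ and $k_t=sx_t$. Hence next period's capital compositions differ by at least a fixed multiple of the difference in output ratios. None of these objects depends on $\delta$, and it only remains to decrease $\varepsilon$. ■

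## 4 ARBITRARY DYNAMICS AND LONG RUN GROWTH

We now ask what can take the place of the turnpike. In this section $\theta\neq0$ and there is *one risky good*: $z=(\zeta,1,\dots,1)$ with $\zeta$ not constant. Thus $m=E\zeta^\theta$, and the number $J$ in (3) is positive.

Let $K\subset\mathbb R^j$ be compact and $f:K\to K$. An economy **reproduces** $f$ at $\delta$ if there are a linear map $A:\mathbb R^d\to\mathbb R^j$, a vector $b$, and an affine map $\xi\mapsto x(\xi)\gg0$ on $K$ with two properties.

(i) Along the optimal plan from $x(\xi)$, almost surely $b\cdot x_t>0$ and
$$\frac{Ax_t}{b\cdot x_t}=f^t(\xi)\quad\text{for all }t\geq0.$$

(ii) The variables $|x_t|/(b\cdot x_t)$ are bounded in probability, uniformly in $t$ and $\xi$.

By (i), certain ratios of linear combinations of stocks follow $f$ exactly, whatever the shocks. By (ii), these ratios are not ratios of vanishing deviations from a turnpike.

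**Theorem 2** *Let $\theta\neq0$ and let there be one risky good.*

*(a) If $f$ has Lipschitz constant $\Lambda<e^{J/2}$, then an economy with $j+3$ goods and any prescribed $\delta^*$ reproduces $f$ at every admissible $\delta$, with the same $A$, $b$ and $x(\cdot)$.*

*(b) The bound is sharp. For each $\Lambda>e^{J/2}$ there is a $\Lambda$-Lipschitz map of $[0,1]$ into itself that every economy with this $\theta$ and $\zeta$, whatever its number of goods, fails to reproduce at all $\delta$ close enough to its $\delta^*$.*

**Proof of (a):** We may assume $\Lambda\geq1$. Take $n=j+2$ and $\sigma=\theta$, so that $\beta_i=1/m$. Choose $L<1$ with
$$3\log L-\log\Lambda+J/2>0,\tag{12}$$
and take $\tau$ and $a_0$ from lemma 3. We shall store $\xi$ in the direction of a small deviation from equality among the safe goods.

*Step 1: a map on deviations.* For small $\epsilon,a>0$ define, for $\rho\geq0$ and $\xi\in K$,
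$$\Phi\big(\rho(\epsilon\xi,1)\big)=\min(a,\rho/\Lambda)\,(\epsilon f(\xi),1)\in\mathbb R^{j+1}.$$
Let $C=\max_K\|\xi\|$. For $\rho\leq\rho'$, the distance between $\rho(\epsilon\xi,1)$ and $\rho'(\epsilon\xi',1)$ lies between $(1-\epsilon C)P$ and $(1+\epsilon C)P$, where
$$P^2=(\rho'-\rho)^2+\epsilon^2\rho^2\|\xi'-\xi\|^2 .$$
Applying $\Phi$ increases neither term of $P^2$. We can therefore fix $\epsilon$, independently of $a$, so that $\Phi$ is $L^{-1}$-Lipschitz and $\|\Phi\|\leq2a$.

By Kirszbraun's (1934) theorem, a Lipschitz map between subsets of Euclidean spaces extends to the whole domain space with the same constant. Extend $\Phi$ and compose it with the projection on the ball of radius $2a$. Both bounds then hold on all of $\mathbb R^{j+1}$.

*Step 2: reading the deviation.* Let $O:\mathbb R^{j+1}\to\mathbb R^n$ be a linear isometry onto the vectors whose coordinates sum to zero. With $\bar p$ the mean of the coordinates of $p$, put $q(p)=\bar p^{\,\theta/2-1}O^\top p$. Then
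$$q\big((\mathbf 1+Oe)/\zeta\big)=\zeta^{-\theta/2}e .\tag{13}$$
On the diagonal of $Q$, the derivative of $q$ with respect to the coordinates $w(p)$ is $O^\top$, which has norm one. In these coordinates the diagonal is a segment, so $q$ is $L^{-1}$-Lipschitz on a closed convex neighborhood of it. Composing with the projection on that neighborhood gives a map $\tilde q$ on $Q$ that is $L^{-1}$-Lipschitz in $w(p)$. If $a$ is small, $\tilde q$ still satisfies (13) for $\|e\|\leq2a$, both for every possible $\zeta$ and for $\zeta=1$.

*Step 3: the economy.* For $a\leq a_0/2$ the map
$$h(p)=\mathbf 1+O\Phi\big(L^3\sqrt m\,\tilde q(p)\big)$$
satisfies (7). Apply proposition 2 and start from $x(\xi)=(1,\mathbf 1+aO(\epsilon\xi,1))$. Put $\zeta_0=1$. By (13) and induction,
$$p(x_t)=(\mathbf 1+Oe_t)/\zeta_t,\qquad e_t=\rho_t(\epsilon f^t(\xi),1),$$
where
$$\rho_0=a,\qquad\rho_{t+1}=\min\big(a,\ L^3\Lambda^{-1}(m/\zeta_t^\theta)^{1/2}\rho_t\big).\tag{14}$$
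Apply $O^\top$ to the safe goods. Let $Ax$ be the first $j$ coordinates of the result divided by $\epsilon$, and let $b\cdot x$ be the last coordinate. Then (i) holds.

The ratio $b\cdot x_t/|x_t|$ is at least a fixed multiple of $\rho_t$. For $t\ge1$, $\log(a/\rho_t)$ is a random walk reflected at zero. Its increments are bounded and, by (12), its drift is negative. It is therefore bounded in probability. It does not depend on $\xi$, so (ii) holds. ■

For part (b) we need to know that the effective discount rate is at most $J$ in the patient limit.

**Lemma 5** *With one risky good, put $\bar r=J-\log(1-\pi(\delta))$. Along any optimal plan,*
$$\log(\delta^t|v(x_t)|)\geq\log|v(x_0)|-t\bar r+Y_t,$$
*where $Y_t$ is a martingale with $Y_0=0$ and increments bounded by a constant depending only on $\theta$ and $\mu$. In particular $r\leq\bar r$ almost surely.*

**Proof:** Fix $y\ne0$ and write $X=\theta\log\zeta$ and $\log|v(zy)|=\phi(X)$. Since $v$ is increasing and homogeneous of degree $\theta$, both $\phi(X)$ and $X-\phi(X)$ are nondecreasing in $X$. Chebyshev's association inequality and Jensen's inequality give
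$$Ee^X\geq Ee^{\phi}\,Ee^{X-\phi}\geq Ee^\phi\,e^{EX-E\phi}.$$
That is, $E\phi\geq\log Ee^\phi-J$. Combine this with (2), taking $\phi-E\phi$ as the martingale increment. The last claim follows from the martingale law of large numbers. ■

The argument below follows the approach of Montrucchio and Sorger (1996) and Mitra (1998), who bound the entropy of deterministic policies by means of the discount rate.

**Proof of theorem 2(b):** We show that a continuous map $f$ of $[0,1]$ reproduced at $\delta$ has topological entropy at most $\bar r/2$. Put
$$\Delta(x,x')=v\big(\tfrac{x+x'}2\big)-\tfrac12v(x)-\tfrac12v(x').$$
Averaging two optimal plans and using (1) gives
$$\Delta(x_0,x_0')\geq\delta^iE\Delta(x_i,x_i')\quad\text{for every }i.\tag{15}$$

If $|[x]-[x']|\geq\eta$, with $0<\eta\le1$, then $|x'-x|\geq\eta|x|/2$. By concavity $\Delta(x,x+\lambda(x'-x))$ is nondecreasing in $\lambda\ge0$. Strict concavity, compactness and homogeneity therefore give
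$$\Delta(x,x')\geq c_\eta|v(x)|,\qquad c_\eta>0.\tag{16}$$

Let $\xi_1<\dots<\xi_M$, with $M\ge2$, be points any two of whose $f$-orbits are more than $\varepsilon$ apart at some date $i\leq t$. The function $v(x(\xi))$ is concave and Lipschitz on $[0,1]$. For two consecutive points, $\Delta$ is at most their distance times the fall in slope between them. By the Cauchy–Schwarz inequality, the sum of $\sqrt\Delta$ over consecutive pairs is at most a constant $C$. So some pair has $\Delta\leq C^2/(M-1)^2$.

Let $i\leq t$ be a date at which this pair is separated. By (i) and (ii), with probability at least $3/4$ the compositions of $x_i$ and $x_i'$ differ by at least some $\eta$ that does not depend on $t$ or on the pair. By lemma 5 and Chebyshev's inequality, with probability at least $3/4$ we have $\delta^i|v(x_i)|\geq c\,e^{-t\bar r-C'\sqrt t}$. Hence (15) and (16) give
$$(M-1)^{-2}\geq c'e^{-t\bar r-C'\sqrt t},$$
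with positive constants independent of $t$. This proves the entropy bound.

Now take $f(\xi)=\operatorname{dist}(\Lambda\xi,2\mathbb Z)$. A continuous piecewise linear interval map with slopes $\pm\Lambda$, $\Lambda>1$, has entropy $\log\Lambda$ (Misiurewicz and Szlenk (1980)). Here $\log\Lambda>J/2$, whereas $\bar r\to J$ as $\delta\uparrow\delta^*$ by lemma 2. ■

The bound $e^{J/2}$ restricts only the speed of the dynamics.

**Corollary 2** *Let $\theta\neq0$ and let there be one risky good, however small its risk. For every Lipschitz $f:K\to K$ there are an integer $M$ and an economy with $Mj+3$ goods such that, at every admissible $\delta$, property (ii) holds and $Ax_{Mt}/(b\cdot x_{Mt})=f^t(\xi)$ for all $t$.*

**Proof:** Let $\Lambda\geq1$ be a Lipschitz constant of $f$, and choose $M$ with $\lambda=\Lambda^{1/M}<e^{J/2}$. The map
$$(\xi_1,\dots,\xi_M)\mapsto(f(\xi_M),\xi_1,\dots,\xi_{M-1})$$
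of $K^M$ is $\lambda$-Lipschitz in the coordinates $\lambda^i\xi_i$. Its $M$th iterate applies $f$ to each component. Use theorem 2(a), start from $(\xi,\dots,\xi)$, and read the first component. ■

Any number of steady states, cycles and chaotic orbits can thus persist for arbitrarily patient planners. The persistence of initial conditions also extends to growth rates.

**Theorem 3** *Let $\theta\neq0$ and let there be one risky good. There are an economy with four goods and a segment of initial stocks $x(\xi)\gg0$, $\xi\in[1/2,1]$, such that for every admissible $\delta$, almost surely,*
$$\lim_{t\to\infty}\frac1t\log|x_t|=\lim_{t\to\infty}\frac1t\log|c_t|=\frac{\log(\delta/\delta^*)}{1-\theta}+g(\xi).$$
*The function $g$ is continuous, strictly decreasing, and independent of $\delta$.*

**Proof:** Use the economy of theorem 2(a) with $f$ the identity on $[1/2,1]$. We may take $\tau$, and then $a$, as small as we wish. Put
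$$\Psi(y)=E\log N(z(1,y))-\log G(1,y).$$
By (9), the increment of $\log N(x_t)$ equals $\log(\gamma s)+\Psi(\mathbf 1+Oe_{t+1})$ plus a bounded martingale difference.

The chain (14) returns to $a$ in finite expected time. Its time averages thus converge almost surely to expectations under a stationary law on $(0,a]$, which depends on neither $\xi$ nor $\delta$. The limits in the statement therefore exist, with
$$g(\xi)=\log\gamma+E\,\Psi\big(\mathbf 1+\rho\,O(\epsilon\xi,1)\big),$$
where $\rho$ has the stationary law.

Write $\varphi(p)=\int\min(p,t)\varrho(t)\,dt$, so that $\varphi''=-\varrho$. Expanding (6) in $\tau$ gives, in $C^2$ near $\mathbf 1$,
$$\Psi(y)=\text{const}+\tau\sum_iE[(1-\ell)\varphi(y_i/\zeta)]+O(\tau^2).$$
The Hessian at $\mathbf 1$ is $-\tau(E\zeta^{-\theta}-1/m)$ times the identity, up to terms of order $\tau^2$. By Jensen's inequality it is negative definite for small $\tau$.

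Since $\Psi$ is symmetric in its arguments, the gradient of $e\mapsto\Psi(\mathbf 1+Oe)$ is $-ce+o(\|e\|)$ for some $c>0$. Hence the derivative of $\Psi(\mathbf 1+\rho O(\epsilon\xi,1))$ in $\xi$ is $-c\rho^2\epsilon^2\xi+o(\rho^2)$. For small $a$ this is negative for all $\xi\in[1/2,1]$ and $0<\rho\leq a$. ■

## 5 SOME COMMENTS

The mechanism can be read from (14). The factor $(m/\zeta^\theta)^{1/2}$ has mean square one when states are weighted by $\zeta^\theta/m$, which is approximately their share in the planner's value. Under those weights deviations die out, as concavity and patience require. Under the true probability the logarithm of the same factor has mean $J/2$. Convergence takes place on the histories that account for expected utility, and these have vanishing probability.

Small risks allow only small violations in a given technology. With one risky good, proposition 1 and lemmas 2 and 5 give
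$$F_\varepsilon\leq\frac{J+o(1)}{\log(1+\kappa)}\quad\text{as }\delta\uparrow\delta^*.$$
For small shocks $J$ is approximately $\theta^2\operatorname{Var}(\log\zeta)/2$. Our negative results show that the term $J$ cannot be removed by patience.

As in other indeterminacy theorems, both $T$ and $N$ are constructed for the purpose. We make no claim about calibrated models, differentiable technologies or generic economies. In particular, theorems 2(a) and 3 use the fact that the safe goods are affected identically by shocks. Theorem 1 needs no such symmetry and covers every law with compact support in $\mathbb R^d_{++}$.

Unbounded shocks, correlated shocks and non additive aggregators, all of which appear in Durán (2002), are not covered here.

## A THE VALUE FUNCTION

**Proof of lemma 1:** If $\theta>0$, choose $\delta'\in(\delta,\delta^*)$. The expected utility of any plan from date $t$ on is at most $(\delta/\delta')^t$ times the value at $\delta'$. If $\theta\leq0$ it is at most a quantity tending to zero, because growth is bounded. In both cases the bound is uniform over plans from a bounded set of stocks.

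By Fatou's lemma, total utility is thus upper semicontinuous in the product of the $L^2$ spaces of the different dates. It is also concave. Consider the pairs consisting of an initial stock in a closed ball and a feasible plan with at least a given utility. They form a closed convex set, bounded at each date and hence weakly compact. It follows that optimal plans exist and that $v$ is upper semicontinuous.

The function $v$ is strictly increasing, since extra goods can be consumed. It satisfies $v(\lambda x)=\lambda^\theta v(x)$, or $v(\lambda x)=v(x)+(1-\delta)^{-1}\log\lambda$ if $\theta=0$. As $x_j\to x$ implies $x_j\geq\lambda_jx$ with $\lambda_j\to1$, it is also lower semicontinuous. Conditioning on the first shock gives (1) in the usual way, and shows that optimal plans attain the maximum almost surely at each date (Stokey and Lucas (1989, chapter 9)).

Suppose $x\neq x'$ and $v((x+x')/2)=(v(x)+v(x'))/2$. Strict concavity of $u$ forces the two optimal consumption plans to coincide. Hence $v(x)=v(x')$ and $k_0-k_0'=x-x'$. If $k_0,k_0'$ are linearly dependent, then $x,x'$ are ordered, contradicting strict monotonicity. If they are independent, assumption 1(d) strictly improves the average plan, again a contradiction. So $v$ is strictly concave.

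The maximizer in (1) is therefore unique and homogeneous. It is locally bounded with closed graph, hence continuous. Finally $k(x),y(x)\neq0$. This is clear for $\theta\leq0$. For $\theta>0$, investing a small fraction $\lambda$ of the stock gains an amount of order $\lambda^\theta$ at a cost of order $\lambda$. ■

**Proof of lemma 2:** Let $\overline C$ and $\underline C$ be the supremum and infimum of $v/u$ off the origin. We first show that $\overline C\to\infty$ as $\delta\uparrow\delta^*$.

Let $\theta>0$. The number $\overline C$ is nondecreasing in $\delta$; suppose it stays below some $C$. For $(x,y)\in T$ and $\lambda\in(0,1)$,
$$v(x)\geq\lambda^\theta u(x)+(1-\lambda)^\theta\delta Ev(zy).$$
Hence $\delta Ev(zy)\leq\alpha v(x)$, where $\alpha=(1-\lambda^\theta/C)/(1-\lambda)^\theta$ is below one for small $\lambda$. In other words, $v$ satisfies the growth condition on weights in Durán (2002, assumption 4), with a modulus independent of $\delta$. Every plan then has $\delta^tEu(c_t)\leq\alpha^tv(x_0)$. Thus $\delta^*\geq\delta/\alpha$ for all admissible $\delta$, which is impossible.

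Let $\theta<0$. Then $|u(c(x))|\geq|u(x)|$, so (1) gives
$$\delta E|v(zy(x))|\leq(1-1/\overline C)|v(x)|.$$
Since $|u(c_t)|\leq|v(x_t)|$, the optimal plan has finite utility at every discount factor below $\delta/(1-1/\overline C)$. Hence $\overline C\geq\delta^*/(\delta^*-\delta)$.

Next, $x\leq|x|\mathbf 1$, and investing half of $x$ secures a next stock of at least $b_0|x|\mathbf 1/2$. Therefore
$$u(x/2)+\delta(b_0|x|/2)^\theta v(\mathbf 1)\leq v(x)\leq|x|^\theta v(\mathbf 1).$$
For either sign of $\theta$, these bounds show that $|v(\mathbf 1)|\to\infty$, and then that $\underline C\to\infty$.

If $\theta>0$ we are done, because $\pi(\delta)\leq1/\underline C$. If $\theta<0$, scale the optimal choice by $1-\lambda$ and consume in addition $\lambda x$. This gives
$$|v(x)|\leq\lambda^\theta|u(x)|+(1-\lambda)^\theta\big(|v(x)|-|u(c(x))|\big),$$
so that $1-\pi(\delta)\geq(1-\lambda)^{-\theta}(1-\lambda^\theta/\underline C)$. Let $\delta\uparrow\delta^*$ and then $\lambda\downarrow0$. ■

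## B CURVATURE AND FOLDING

**Proof of lemma 3:** Choose $L_1\in(L,1)$ and $\eta\in(0,1)$ with $(1+\eta)L_1^2\leq(1-\eta)^2$. Write $Q_i=[1/(iR),iR]^n$.

In the coordinates $w(p)$, extend $h$ by composing it with the projection on the box $w(Q)$. Multiply $h-\mathbf 1$ by a fixed Lipschitz function with values in $[0,1]$, equal to one on $Q$ and to zero outside $Q_2$. For small $a_0$ the resulting map $\tilde h$ satisfies (7) on $\mathbb R^n_{++}$ with $L_1$ in place of $L$. Put $H(x)=(1,\tilde h(p(x)))$ for $x\gg0$, and $H(x)=\mathbf 1$ on the boundary.

Let $\hat N(p)=N(1,p)$ and $\hat G(y)=G(1,y)$. By Euler's identity,
$$B_N\big((1,p)|(1,p')\big)=\frac{\hat N(p')+\nabla\hat N(p')\cdot(p-p')-\hat N(p)}{\hat N(p)},$$
and likewise for $G$. On $Q_4$ we have $\hat N=1+O(\tau)$ and $-D^2\hat N\geq\tau\operatorname{diag}(p_i^{\sigma-2})$. Also $w'(p_i)^2=p_i^{\sigma-2}$. For small $\tau$ and sufficiently close $p,p'\in Q_4$, Taylor's formula gives
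$$B_N\big((1,p)|(1,p')\big)\geq(1-\eta)\frac\tau2\|w(p)-w(p')\|^2.\tag{17}$$

With $\varphi(p)=\int\min(p,t)\varrho(t)\,dt$ we have, in $C^2$ on $[1/2,2]^n$,
$$\hat G(y)=m^{1/\theta}\Big(1+\tau\sum_iE[\ell\varphi(\omega_iy_i)]+O(\tau^2)\Big).$$
Thus $-D^2\hat G/\hat G=\tau\operatorname{diag}(\beta_iy_i^{\sigma-2})+O(\tau^2)$. For small $\tau$ and $a_0$, and $y,y'$ within $a_0$ of $\mathbf 1$,
$$B_G\big((1,y)|(1,y')\big)\leq(1+\eta)\frac\tau2\sum_i\beta_i(y_i-y_i')^2.\tag{18}$$

Fix such a $\tau$. Choose $\varepsilon>0$ so that (17) applies whenever $|[x]-[x']|<\varepsilon$ and one of the two stocks has its ratios in $Q_2$. For these pairs, (8) follows from (17), (18) and the Lipschitz bound on $\tilde h$. If neither stock has its ratios in $Q_2$, the left side of (8) is zero.

There remain the pairs with $|[x]-[x']|\geq\varepsilon$. Normalize $|x|=|x'|=1$. By concavity,
$$B_N(x|x')\geq\frac{N(x+x')-N(x)-N(x')}{N(x)}.$$
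The right side is continuous and positive on the compact set of such pairs in the closed simplex. It therefore has a positive minimum, which does not depend on $h$. By (18) the left side of (8) is $O(a_0^2)$. A final decrease of $a_0$ proves (8). ■

**Proof of lemma 4:** Group the maps in consecutive blocks of length $l$. The composition of a block splits $I$ into at most $M^l$ nondegenerate intervals, which we call pieces. On each piece it is monotone and multiplies distances by at least the product of the corresponding $\lambda_t$.

Call a block *bad* if one of its pieces has length at most $2\varepsilon$. For fixed $l$, the probability $P_\varepsilon$ of this event tends to zero with $\varepsilon$. If a block is not bad, an interval of length $2\varepsilon$ meets at most two of its pieces.

Fix the maps and $y_0$, and let $t=jl$. Let $E_t$ be the set of $y_0'$ for which $|y_i-y_i'|>\varepsilon$ at no more than $\varepsilon t$ dates $i<t$. We count the sequences of pieces that such an orbit can occupy at the starting dates of the $j$ blocks.

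There are at most $2^j$ choices for the set of blocks that start with the two orbits more than $\varepsilon$ apart, and this set has at most $\varepsilon t$ members. For these blocks, and for the bad ones, there are at most $M^l$ possible pieces. For every other block there are at most two.

The starting points that share a sequence of pieces form an interval of length at most $|I|/(\lambda_1\cdots\lambda_t)$. By the law of large numbers, almost surely
$$\limsup_{j\to\infty}\frac1t\log\operatorname{Leb}(E_t)\leq\frac{\log4}l+(\varepsilon l+P_\varepsilon)\log M-E\log\lambda_1 .$$
Choose $l$ and then $\varepsilon$ to make the right side negative. By the Borel–Cantelli lemma, almost every $y_0'$ belongs to only finitely many of the sets $E_{jl}$. Fubini's theorem completes the proof. ■
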